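\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}

\title{How Many Batches Can the Gaussian Limit Bandit Represent?\\
\large An Entropy Criterion for Smooth Models with Clipped Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The representation theorem of Hirano and Porter matches decision rules in a batched adaptive experiment with rules in a Gaussian limit bandit. It lets parameters change across batches, but holds the number of batches $B$ fixed as the batch size $n$ grows. We determine how fast $B$ can grow. Consider smooth parametric arms whose Fisher information increases in some direction, and designs that give each sampled arm at least a fixed fraction of the batch. Let $H$ be any uniformly bounded class of local parameter paths, with Euclidean covering numbers $\cN(H,r)$. The limit bandit reproduces the joint law of all allocations and decisions, uniformly over each fixed translate of $H$ in that direction, if and only if $\inf_r\{r^2+\log\cN(H,r)\}=o(n)$. This means $\log B=o(n)$ for constant parameters and $B=o(n)$ for unrestricted ones. For arbitrary designs, $B=o(n)$ remains sufficient, but an example shows that the entropy condition does not.
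\end{abstract}

\section{Introduction}

Adaptive experiments on online platforms can run for many batches, and the outcome distributions can drift while they run. Exact analysis of decision rules in such experiments is rarely possible, so it is natural to work with a Gaussian approximation. Hirano and Porter (2023) justify this step for a fixed number of batches. They show that every convergent sequence of allocation rules and statistics is matched by a rule in a Gaussian \emph{limit bandit}, even when the parameters differ across batches. In this paper we ask how far their representation extends when the number of batches $B$ grows with the batch size $n$, and we answer with matching upper and lower bounds.

We measure the error of the representation by how closely a rule in the limit bandit can reproduce the joint law of the allocations and decisions of a rule in the experiment. The match must be uniform over a class $H$ of paths of the local parameter. The relevant feature of $H$ is the number
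\begin{equation}\label{eq:C}
\cC(H)=\inf_{r>0}\left\{r^2+\log\cN(H,r)\right\},
\end{equation}
where $\cN(H,r)$ is the least number of Euclidean balls of radius $r$, centered in $H$, that cover $H$.

Suppose that the arms follow smooth parametric models, the local parameters are uniformly bounded, and allocations are clipped, so that each sampled arm receives at least a fixed fraction of the batch. We show that the error, measured by a R\'enyi divergence, is at most of order $\cC(H)/n$. Our main result is that this order is exact for \emph{every} such class. The lower bound requires that the Fisher information increase in some direction, and it applies after $H$ is translated in that direction by a sufficiently large constant. If $\cC(H)/n\to\infty$, the failure is complete: there is a decision problem with zero--one loss whose Bayes risk tends to zero in the experiment and to one in the limit bandit.

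Clipping is needed for this characterization. Without it, $B=o(n)$ still suffices for every bounded class. However, we construct a class with $B\le n$ and $\cC(H)\le\log(n+1)$ for which an unclipped design is not approximated by any Gaussian shift experiment.

Most existing approximations for adaptive experiments keep the total information about the local parameter bounded. This is true of the fixed-$B$ results of Hirano and Porter (2023) and Higbee (2026). It is also true of the diffusion limits of Kuang and Wager (2021), Fan and Glynn (2021) and Adusumilli (2025, 2026), in which updates become more frequent while each carries less information. Che and Namkoong (2023) give explicit errors for Lipschitz policies in the bounded Lipschitz metric. Their rate is $n^{-1/6}$, or $n^{-1/2}$ under overlap, with constants exponential in $B$. They run the same policy in both environments. Like Hirano and Porter, we allow arbitrary rules and let the matching rule differ from the original.

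Our error is a version of Le Cam's deficiency for filtered experiments; see Greenshtein (1996) and Norberg (2002), and Li and Liu (2026) for a recent comparison of finite-state experiments under optional stopping. Without timing restrictions, Gaussian approximations with many parameters were obtained by Nussbaum (1996) and Grama and Nussbaum (2002), and Brown and Zhang (1998) showed that they can fail for rough classes. Our upper bound combines the likelihood coupling used in that literature with the mixture predictors of Yang and Barron (1999).

The lower bound concerns the value of a small gain in precision. For a single terminal decision this has been studied by Le Cam (1974) and, as sample amplification, by Axelrod et al.\ (2022). The sequential answer is different, and it rests on the relation between information and forecast error discovered by Duncan (1970) and Kadota, Zakai and Ziv (1971). The functional \eqref{eq:C} is familiar as the order of the minimax coding redundancy of a Gaussian sequence model (Haussler and Opper, 1997; Mourtada, 2023). To our knowledge, it has not previously been shown to determine the distance between sequential experiments.

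The next section gives two examples. Section \ref{sec:seq} treats Gaussian data with fixed information sets, where the result takes its simplest form. Section \ref{sec:bandit} contains the general theorems. Section \ref{sec:app} computes the admissible number of batches for several models of drift and presents the unclipped example.

\section{Motivation}

The following examples show why the answer must depend on how the parameters can move.

\medskip\noindent
{\bf Example 1: Monitoring a Stable Treatment}

An analyst observes $n$ binary outcomes per batch, with success probability $\beta+h/\sqrt n$, where $\beta\ne1/2$. After each batch she reports what she has learned about $h$. The limit bandit evaluates the Fisher information at $\beta$, and so misstates her precision by a relative amount of order $n^{-1/2}$. For her final report this discrepancy is negligible, however large $B$ is.

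For the whole sequence of reports, one might expect the errors of the $B$ batches to add up. They accumulate far more slowly, because the later batches say little that is new. Under clipping, the representation holds for all bounded ranges of $h$ exactly when $\log B=o(n)$.

\medskip\noindent
{\bf Example 2: Trials with Batch Effects}

Zhang, Janson and Murphy (2020) study batched bandits in which the mean outcomes of both arms can shift arbitrarily between batches. Each batch then brings a new unknown, even if the treatment effect is constant. For the binary outcomes of Example 1, the condition becomes $B=o(n)$. Structural breaks, smooth trends and variation budgets lie between these two cases, and we would like one criterion that covers them all.

\section{Representation Error for Sequential Decisions}\label{sec:seq}

For probability measures $P$ and $Q$, let
\[
\rho(P,Q)=\int\sqrt{dP\,dQ},\qquad D(P,Q)=-2\log\rho(P,Q).
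\]
Thus $D$ is the R\'enyi divergence of order $1/2$. It is related to total variation and to the Kullback--Leibler divergence by
\begin{equation}\label{eq:metrics}
1-\rho\le\TV\le(1-\rho^2)^{1/2},\qquad D(P,Q)\le\KL(P\|Q).
\end{equation}
In particular, $D\to0$ if and only if $\TV\to0$, and $D\to\infty$ if and only if $\TV\to1$.

Let $h=(h_1,\dots,h_B)$ range over a nonempty set $H\subset[-M,M]^B$. Consider two sequences of independent observations,
\[
Z_b\sim N(h_b,1),\qquad Z_b^+\sim N\left(h_b,\frac1{1+\varepsilon}\right),\qquad b=1,\dots,B.
\]
Let $U$ be an independent uniform variable. We wish to represent decisions $S_b(Z_1^+,\dots,Z_b^+,U)$ based on the more precise data by decisions $T_b(Z_1,\dots,Z_b,U)$ based on the less precise data. Write $\mathcal L_h(S)$ and $\mathcal L_h(T)$ for the joint laws of the two sequences of decisions.

\begin{proposition}\label{prop:gauss}
There are constants $c,C>0$, depending only on $M$, such that for every $B$, every nonempty $H\subset[-M,M]^B$ and every $\varepsilon\in(0,1]$,
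\[
c\,\varepsilon^2\,\cC(H)\ \le\ \sup_S\,\inf_T\,\sup_{h\in H}D\big(\mathcal L_h(S),\mathcal L_h(T)\big)\ \le\ C\,\varepsilon^2\,\cC(H).
\]
\end{proposition}

The Appendix gives the proofs of this and all later results.

The proposition places no convexity, smoothness or product structure on $H$. The timing of the decisions is essential. Suppose that $H$ consists of the constant paths. If every $T_b$ could use all $B$ observations, sufficiency would reduce the problem to a comparison of $N(h_1,1/B)$ with $N(h_1,1/((1+\varepsilon)B))$, and the error would be at most $\varepsilon^2/8$. When each decision must be made on time, the error has order $\varepsilon^2\log(eB)$.

\section{Representation Error for Batched Adaptive Experiments}\label{sec:bandit}

We now allow non-Gaussian outcomes, several arms and adaptive allocation.

\subsection{Intuition with a Single Arm}

This subsection is heuristic. For the upper bound, suppose that before batch $b$ we have a forecast $g_b$ of $h_b$. We can convert a Gaussian observation into a synthetic batch of data in a way that is exact when $h_b=g_b$. In general the conversion costs about $(h_b-g_b)^2/n$ in divergence. A good forecaster has cumulative squared error of order $\cC(H)$, so the total cost is of order $\cC(H)/n$.

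A lower bound must exclude every other method of conversion. This includes methods that withhold information in early batches and release it later. We therefore look for a constraint that all rules obey.

Put a prior on $H$ and let Gaussian data of unit precision arrive continuously. For any forecaster, the information acquired about the path is at most one half of the expected cumulative squared forecast error. Equality holds for the Bayes forecaster. With precision $1+\varepsilon$, the Bayes forecaster acquires $1+\varepsilon$ times that amount. An observer who knows the true path can compute both sides from the forecaster's reports. For a suitable prior, the observer sees an excess of order $\varepsilon\,\cC(H)$ against noise of order $\cC(H)^{1/2}$. Once $\varepsilon^2\cC(H)$ is large, no user of the less precise data can produce such reports.

In the experiment, the Fisher information at the true parameter differs from that at the centering value by $\varepsilon\asymp n^{-1/2}$. This gives the threshold $\cC(H)\asymp n$. The formal proof replaces squared errors by predictive divergences, which handles discrete batches. It also replaces expectations by exponential moments, which gives the exact order whether the error is small or large.

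\subsection{Several Arms and Many Batches}

There are $K$ arms, $k=0,\dots,K-1$. An \emph{environment} $\cE$ specifies for each arm a family of densities $p_{k,\beta}$ on a standard Borel space, indexed by $\beta$ in a subset of $\R^d$, and a centering value $\beta_k$. We call the pair $(b,k)$ a \emph{cell}. Under the path $h=(h_{b,k})$, the observations in cell $(b,k)$ are i.i.d.\ with parameter
\[
\beta_k+h_{b,k}/\sqrt n,
\]
and different cells are independent. A nonempty class $H\subset\R^{BKd}$ is \emph{bounded by} $M$ if $|h_{b,k}|\le M$ for all $h\in H$ and all cells. Restrictions across arms or batches are expressed through $H$.

\begin{assumption}\label{asm:smooth}
There is $a\in(0,1)$ and, for each arm $k$, a function $F$ such that the following hold whenever $|\beta-\beta_k|\le a$. The density $p_{k,\beta}$ is positive. The function $\log p_{k,\beta}(z)$ is three times continuously differentiable in $\beta$, and its first three derivatives are bounded in norm by $F(z)$. Moreover, $E_\beta\exp(aF)\le1/a$, and the Fisher information satisfies $J_k(\beta)\succeq aI$.
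\end{assumption}

This is stronger than differentiability in quadratic mean. It holds for minimal exponential families at interior points, in any smooth nonsingular parametrization.

Write $J_k=J_k(\beta_k)$. The \emph{limit bandit} $\cG$ of $\cE$ is the environment with observations $N(\beta,J_k^{-1})$ and centering value zero. A cell of $\cG$ with $\lambda n$ observations has a sufficient statistic
\[
Z_{b,k}\sim N(\lambda J_kh_{b,k},\lambda J_k),
\]
which is the observation in the representation theorem of Hirano and Porter. The environment $\cG$ also satisfies Assumption \ref{asm:smooth}, with a constant depending only on $a$ and $d$.

A \emph{rule} $\pi$ chooses cell sizes $N_b=(N_{b,0},\dots,N_{b,K-1})$ before batch $b$, subject to $\sum_kN_{b,k}\le n$. After the batch it takes an action $S_b$ in a Euclidean space. Each choice is a measurable function of the data observed so far and an independent randomization $U$. The \emph{record} of the rule is $(N_1,S_1,\dots,N_B,S_B)$, and its law is denoted by $\mathcal L_h(\pi;\cE)$.

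A rule has \emph{floor} $m$, an integer, if each $N_{b,k}$ is either zero or at least $m$. Floor $1$ is no restriction. A floor proportional to $n$ corresponds to clipping, and it still permits dropping arms and stopping early. A rule is \emph{balanced} if $N_{b,k}=\lfloor n/K\rfloor$ in every cell.

The error in representing $\cE$ by another environment $\cE'$ is
\[
\delta_m(\cE,\cE';H)=\sup_{\pi\text{ with floor }m}\ \inf_{\pi'}\ \sup_{h\in H}\ D\big(\mathcal L_h(\pi;\cE),\mathcal L_h(\pi';\cE')\big).
\]
As in the fixed-$B$ theorem, one rule $\pi'$ must serve for all local parameters. We first compare two arbitrary environments.

\begin{theorem}\label{thm:compare}
Let $\cE$ and $\cE'$ have the same $K$ and $d$ and satisfy Assumption \ref{asm:smooth}, with information matrices $J_k$ and $J_k'$. There are positive constants $c,C,t_0,n_0$, depending only on $(a,d,K,M)$, such that the following hold for all $n\ge n_0$, all $B$, all classes $H$ bounded by $M$, and all $\varepsilon\in[0,1]$.
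\begin{enumerate}
\item[(a)] If $\|J_k-J_k'\|\le\varepsilon$ for every $k$, then for $1\le m\le n$,
\[
\delta_m(\cE,\cE';H)\le C\left(\frac1n+\varepsilon^2\right)\inf_{r>0}\left\{r^2+\frac nm\log\cN(H,r)\right\}.
\]
\item[(b)] If $J_k\succeq(1+\varepsilon)J_k'$ for every $k$ and $\varepsilon\ge t_0/\sqrt n$, then for $1\le m\le n/K$,
\[
\delta_m(\cE,\cE';H)\ge\Delta:=c\,\varepsilon^2\,\cC(H).
\]
Moreover, there are a finitely supported prior on $H$ and a zero--one loss, depending on the path and the record, with the following property. Some balanced rule in $\cE$ has Bayes risk at most $e^{-\Delta/2}$, while every rule in $\cE'$ has Bayes risk at least $1-e^{-\Delta/2}$.
\end{enumerate}
\end{theorem}

To obtain a lower bound for the limit bandit we must exclude cases such as $\cE=\cG$.

\begin{assumption}\label{asm:info}
For each arm there is $e_k\in\R^d$ such that the derivative of $J_k(\cdot)$ at $\beta_k$ in the direction $e_k$ is positive definite.
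\end{assumption}

For scalar parameters this says that the information has a nonzero derivative. It holds for Poisson and exponential means, and for success probabilities other than $1/2$. It also holds for normal outcomes with unknown mean and standard deviation, with $e_k$ pointing toward a smaller standard deviation.

For $t\in\R$, let $H+te$ be the class obtained by adding $te_k$ to every $h_{b,k}$. We call $t$ the \emph{level}. Changing the level moves all parameters by $O(n^{-1/2})$ and leaves $\cC(H)$ unchanged.

\begin{theorem}\label{thm:main}
Let $\cE$ satisfy Assumptions \ref{asm:smooth} and \ref{asm:info}, and let $\cG$ be its limit bandit. Fix $M>0$ and $\kappa\in(0,1/K)$, and let $\kappa n\le m_n\le n/K$.
\begin{enumerate}
\item[(a)] For each sufficiently large fixed $t$ there are $c,C,n_1>0$ such that, for all $n\ge n_1$, all $B$ and all classes $H$ bounded by $M$,
\[
c\,\frac{\cC(H)}n\le\delta_{m_n}(\cE,\cG;H+te)\le C\,\frac{\cC(H)}n .
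\]
The same bounds hold for $\delta_{m_n}(\cG,\cE;H-te)$.
\item[(b)] Let $H_n$ be classes bounded by $M$, with any numbers of batches $B_n$. Then
\[
\delta_{m_n}(\cE,\cG;H_n+te)\to0\ \text{ for every }t\in\R
\quad\Longleftrightarrow\quad\cC(H_n)=o(n).
\]
The same equivalence holds with $\cE$ and $\cG$ exchanged.
\item[(c)] If instead $\cC(H_n)/n\to\infty$, then for each sufficiently large fixed $t$ there are priors on $H_n+te$ and zero--one losses for which the minimal Bayes risk tends to zero in $\cE$ and to one in $\cG$.
\end{enumerate}
\end{theorem}

\medskip\noindent
{\bf Remarks on the Theorems:}

The upper bound does not use Assumption \ref{asm:info}. Take $\varepsilon=0$, $m=1$ and $r=2M\sqrt{BK}$ in Theorem \ref{thm:compare}(a). Under Assumption \ref{asm:smooth} alone, this gives
\begin{equation}\label{eq:universal}
\delta_1(\cE,\cG;H)+\delta_1(\cG,\cE;H)\le CB/n
\end{equation}
for every class bounded by $M$. The bound requires neither clipping nor continuity of the rule. Its second term shows that rules designed in the limit bandit can be carried back to the experiment.

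The fixed-$B$ representation holds for every local parameter, so it is natural to ask that an extension hold at every level. Some quantifier of this kind is needed. For normal outcomes, a class that fixes the standard deviations exactly at their centering values has zero error in representing $\cE$ by $\cG$, whatever its entropy. Theorem \ref{thm:main} shows that a change of order $n^{-1/2}$ in the standard deviations is enough to bring back the full error $\cC(H)/n$.

The rule that cannot be represented is balanced. The obstruction therefore comes from the timing of decisions and is present without adaptive sampling.

The lower bound compares environments with the same cell sizes, and its loss function is constructed for the purpose. It does not assert that a particular criterion, such as welfare regret, is poorly approximated. It also concerns the limit bandit of the given parametrization. A variance-stabilizing transformation of a scalar parameter makes Assumption \ref{asm:info} fail, and we do not determine the exact error in that case.

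\section{Applications}\label{sec:app}

\subsection{Breaks, Trends and Variation Budgets}

Write $h_b=(h_{b,0},\dots,h_{b,K-1})$. The following orders are consequences of standard entropy estimates.

\begin{proposition}\label{prop:classes}
Fix $K$, $d$ and $M>0$. In each case let $H$ contain all paths bounded by $M$ that have the stated property.
\begin{enumerate}
\item[(a)] If $h_b$ changes at most $R-1$ times, where $1\le R\le B$, then $\cC(H)\asymp R\log(eB/R)$.
\item[(b)] If $\sum_b|h_{b+1}-h_b|\le L$, where $1\le L\le B$, then $\cC(H)\asymp(BL^2)^{1/3}$.
\item[(c)] If each coordinate of $h_b$ equals $f(b/B)$ for some $f$ in the unit H\"older ball of fixed order $s>0$ on $[0,1]$, then $\cC(H)\asymp B^{1/(2s+1)}$.
\end{enumerate}
\end{proposition}

Under the conditions of Theorem \ref{thm:main}, the representation therefore holds at every level in exactly the following ranges.

\begin{center}
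\begin{tabular}{ll}
\hline
Parameter paths & Necessary and sufficient condition\\
\hline
Constant & $\log B=o(n)$\\
At most $R$ regimes, unknown break dates & $R\log(eB/R)=o(n)$\\
H\"older trend of order $s$ & $B=o(n^{2s+1})$\\
Total variation at most $L$ & $BL^2=o(n^3)$\\
Unrestricted & $B=o(n)$\\
\hline
\end{tabular}
\end{center}

The class in Example 2 contains a $B$-dimensional cube of fixed side length, so it has the same threshold as the last row.

\subsection{Designs Without Clipping}

Unclipped algorithms can assign very few units to an arm in a batch. Such cells teach the forecaster little, and their outcomes are far from normal. This is the source of the factor $n/m$ in Theorem \ref{thm:compare}(a). The next result shows that the factor cannot be dropped.

\begin{proposition}\label{prop:unclipped}
Let $\cE$ have one Bernoulli arm, centered at success probability $1/2$. For each $n\ge2$ there is a class $H_n$ of at most $n+1$ paths, bounded by $1$ and with $B\le n$ batches, such that the following hold.
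\begin{enumerate}
\item[(a)] $\delta_{m_n}(\cE,\cG;H_n)\to0$ whenever $m_n\le n$ and $m_n/\log n\to\infty$.
\item[(b)] $\liminf_n\delta_1(\cE,\cG;H_n)>0$.
\item[(c)] Consider the experiment that takes one observation per batch. Its Le Cam distance from Gaussian shift experiments $\{N(\mu_h,I):h\in H_n\}$ is bounded away from zero as $n\to\infty$, uniformly over their dimension and their means $\mu_h$.
\end{enumerate}
\end{proposition}

Here the Le Cam distance is the usual one, without timing restrictions. It is the larger of the two total variation errors with which each experiment can be simulated from the other. By part (c), the condition $B=o(n)$ obtained from \eqref{eq:universal} cannot be weakened to $B\le n$, even if the limit bandit is recentered, rescaled or reparametrized.

\section{Conclusion}

For smooth models with clipped allocations, the Gaussian limit bandit remains valid as long as $\cC(H)$, the amount that can be learned about the parameter path, is small relative to the batch size. When the Fisher information increases in some direction and the approximation must hold at every level, no bounded class of paths does better. The number of batches matters only through $\cC(H)$. Two cases remain without a class-by-class characterization: models with locally constant information, and unclipped designs. Proposition \ref{prop:unclipped} shows that the second needs a different criterion.

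\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. \emph{Econometrica} 93, 1003--1029.

Adusumilli, K. (2026). Continuous time asymptotic representations for adaptive experiments. Preprint.

Axelrod, B., S. Garg, Y. Han, V. Sharan and G. Valiant (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probability Theory and Related Fields} 178. arXiv:1905.13615.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Brown, L. D. and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Annals of Statistics} 26.

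Che, E. and H. Namkoong (2023). Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.

Duncan, T. E. (1970). On the calculation of mutual information. \emph{SIAM Journal on Applied Mathematics} 19.

Fan, L. and P. W. Glynn (2021). Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.

Grama, I. and M. Nussbaum (2002). Asymptotic equivalence for nonparametric regression. \emph{Mathematical Methods of Statistics} 11.

Greenshtein, E. (1996). Comparison of sequential experiments. \emph{Annals of Statistics} 24.

Haussler, D. and M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics} 25.

Higbee, S. D. (2026). Experimental design for policy choice. arXiv:2609.10971.

Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

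Jia, Z., Y. Polyanskiy and Y. Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. \emph{Conference on Learning Theory}.

Kadota, T. T., M. Zakai and J. Ziv (1971). Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Transactions on Information Theory} 17.

Kuang, X. and S. Wager (2021). Weak signal asymptotics for sequentially randomized experiments. arXiv:2101.09855.

Le Cam, L. (1974). On the information contained in additional observations. \emph{Annals of Statistics} 2.

Li, Z. and T. Liu (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Norberg, E. (2002). Comparison of statistical experiments with filtered probability spaces. \emph{Statistics and Decisions} 20.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Annals of Statistics} 24.

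van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory} 56.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27.

Zhang, K. W., L. Janson and S. A. Murphy (2020). Inference for batched bandits. \emph{Advances in Neural Information Processing Systems} 33.

Zimmermann, D. (2013). Logarithmic Sobolev inequalities for mollified compactly supported measures. \emph{Journal of Functional Analysis} 265.

\endgroup

\appendix
\section{Proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(a,d,K,M)$, and $n$ exceeds a constant of the same kind. We write $\|\cdot\|_q$ for the $L^q$ norm and $\Phi$ for the standard normal distribution function. The Hellinger distance satisfies $\He^2=2(1-\rho)\le\KL$. We use two groups of known results.

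\begin{enumerate}
\item[(W)] (Bonis, 2020, Theorem 1 with $p=4$.) Let $\xi_1,\dots,\xi_j$ be i.i.d.\ in $\R^d$, with mean zero, identity covariance and a finite sixth moment. Their sum can be coupled with $G\sim N(0,jI)$ so that $\|\sum_i\xi_i-G\|_4$ is bounded by a constant depending only on $d$ and a bound on $E|\xi_1|^6$.
\item[(G)] (See Boucheron, Lugosi and Massart, 2013.) Let $\xi$ be standard Gaussian in any dimension, let $f$ be $L$-Lipschitz with $Ef(\xi)=0$, and let $r\ge0$. Then $Ef^2\le E|\nabla f|^2$ (Poincar\'e) and $\Pr(|f|>Lr)\le2e^{-r^2/2}$ (concentration). If a closed set has probability $\Phi(z)$, its closed $r$-neighborhood has probability at least $\Phi(z+r)$ (isoperimetry).
\end{enumerate}

The first lemma converts one cell from one environment to another, given a forecast $g$.

\begin{lemma}\label{lem:cell}
Let $\cE$ and $\cE'$ satisfy Assumption \ref{asm:smooth}. Fix an arm with $\|J_k-J_k'\|\le\varepsilon\le1$, and let $1\le j\le n$. For $|x|\le M$, let $P_x$ and $P_x'$ be the laws of $j$ observations with local parameter $x$.
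\begin{enumerate}
\item[(a)] For $|x|,|g|\le M$,
\[
c(j/n)|x-g|^2\le\He^2(P_x,P_g)\le\KL(P_x\|P_g)\le C(j/n)|x-g|^2.
\]
\item[(b)] For each $|g|\le M$ there is a Markov kernel $T_{j,g}$ such that, for all $|x|\le M$,
\[
\chi^2(P_x\|T_{j,g}P_x')+\chi^2(T_{j,g}P_x'\|P_x)\le C(n^{-1}+\varepsilon^2)|x-g|^2.
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
Put $\beta=\beta_k+g/\sqrt n$ and $u=(x-g)/\sqrt n$, so that $j|u|^2\le4M^2$. Expectations are taken at the local parameter $g$. Assumption \ref{asm:smooth} permits differentiation under the integral. Hence the score has mean zero, the Hessian of the log density has mean $-J_k(\beta)$, and $J_k(\cdot)$ is differentiable with a bounded derivative.

Let $Y=\log(p_{k,\beta+u}/p_{k,\beta})$ for one observation. Then $|Y|\le|u|F$ and $Ee^Y=1$. For $|q|\le8$ we have $e^{qY}-1-q(e^Y-1)\le CY^2e^{8|Y|}$. Writing $L=dP_x/dP_g$, it follows that
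\begin{equation}\label{eq:moments}
Ee^{qY}\le1+C|u|^2,\qquad EL^q\le C\qquad(|q|\le8).
\end{equation}

The case $q=2$ bounds the $\chi^2$ divergence of one observation, and hence its KL divergence, by $C|u|^2$. This gives the upper bound in (a). Next, $e^{Y/2}-1$ differs from $\frac12u^\top\nabla\log p_{k,\beta}$ by at most $C|u|^2$ in $L^2$. The squared Hellinger distance for one observation is therefore at least $a|u|^2/8$. Thus $\rho(P_x,P_g)\le\exp(-aj|u|^2/16)$. Since $j|u|^2$ is bounded, the lower bound in (a) follows.

For (b), let $\eta=\varepsilon+n^{-1/2}$, and use primes for the corresponding objects in $\cE'$. Let $X$ and $X'$ be the sums of the $j$ scores at $\beta$ and $\beta'$. The matrices $J_k(\beta)$ and $J_k'(\beta')$ differ by at most $C\eta$ and are bounded below by $aI$, so their square roots also differ by at most $C\eta$. Apply (W) to both standardized sums and join the two couplings along the Gaussian vector. This gives a coupling $\Gamma$ of $P_g$ and $P_g'$ with
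\[
\|X-X'\|_4\le C(1+\sqrt j\,\eta)\le C\sqrt n\,\eta.
\]
By Taylor's theorem and the fourth-moment bound for centered i.i.d.\ sums,
\[
\Big\|\log L-u^\top X+\frac j2u^\top J_k(\beta)u\Big\|_4\le C(\sqrt j\,|u|^2+j|u|^3)\le C|u|.
\]
The same holds for $L'$. Under $\Gamma$, therefore,
\[
\|\log L-\log L'\|_4\le C(|u|\sqrt n\,\eta+j|u|^2\eta+|u|)\le C\eta|x-g|.
\]

Let $T_{j,g}$ be the conditional law under $\Gamma$ of the first sample given the second. It does not depend on $x$. The measure $L\,d\Gamma$ has first marginal $P_x$, and $L'\,d\Gamma$ has first marginal $T_{j,g}P_x'$. By data processing, the sum in (b) is at most $E_\Gamma[(L-L')^2(1/L+1/L')]$. Since $|L-L'|\le(L+L')|\log L-\log L'|$, H\"older's inequality bounds this by
\[
\|\log L-\log L'\|_4^2\ \|L+L'\|_8^2\ \|1/L+1/L'\|_4 .
\]
The last two factors are bounded by \eqref{eq:moments}. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:compare}(a):}

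Fix a rule $\pi$ with floor $m$ and a radius $r$. Let $\cV\subset H$ be an $r$-cover with $\cN(H,r)$ elements. Order the cells $i=(b,k)$ lexicographically, and call a cell active if $N_i>0$. Let $Y_i$ be the first $m$ observations in an active cell, and let $f_{i,v}$ be their density in $\cE$ under the path $v$. Define
\[
w_i(v)\propto\prod_{l<i,\ l\text{ active}}f_{l,v}(Y_l),\qquad\bar f_i=\sum_{v\in\cV}w_i(v)f_{i,v}.
\]
Let $\hat v\in\cV$ minimize $\He(f_{i,v},\bar f_i)$, with ties broken in a fixed order, and set $g_i=\hat v_i$. This forecast uses only earlier cells.

Let $h\in H$ be the true path, and choose $v^*\in\cV$ within distance $r$ of it. Sums and products below run over active cells. Telescoping gives
\[
\prod_i\bar f_i(Y_i)=|\cV|^{-1}\sum_v\prod_if_{i,v}(Y_i)\ge|\cV|^{-1}\prod_if_{i,v^*}(Y_i).
\]
Whether a cell is active is determined before it is observed. Hence, by Lemma \ref{lem:cell}(a),
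\[
E_h\sum_i\KL(f_{i,h}\|\bar f_i)\le\log|\cV|+E_h\sum_i\KL(f_{i,h}\|f_{i,v^*})\le\log|\cV|+C\frac mnr^2.
\]
The choice of $\hat v$ and the triangle inequality give
\[
\He(f_{i,h},f_{i,\hat v})\le2\He(f_{i,h},\bar f_i)+\He(f_{i,h},f_{i,v^*}).
\]
A second use of Lemma \ref{lem:cell}(a) now yields
\begin{equation}\label{eq:forecast}
E_h\sum_i|h_i-g_i|^2\le C\Big(r^2+\frac nm\log|\cV|\Big).
\end{equation}

Define a rule $\pi'$ in $\cE'$ that runs $\pi$ on synthetic data. It requests the cell sizes that $\pi$ requests. After each batch it converts the active cells in order, using the kernels $T_{N_i,g_i}$, with $g_i$ computed from the earlier synthetic cells. Only finitely many kernels are involved, so the rule is measurable.

Given the randomization of $\pi$ and the earlier synthetic cells, synthetic cell $i$ has law $T_{N_i,g_i}P'_{h_i}$. The chain rule, data processing and $\KL\le\chi^2$ give
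\[
\KL\big(\mathcal L_h(\pi;\cE)\,\|\,\mathcal L_h(\pi';\cE')\big)\le C(n^{-1}+\varepsilon^2)\,E_h\sum_i|h_i-g_i|^2,
\]
where the expectation is under $\pi$ in $\cE$. Combine this with \eqref{eq:forecast} and \eqref{eq:metrics}, and take the infimum over $r$. \hfill$\Box$

\bigskip
For the lower bound, let $\gamma_x^s$ be the density of $N(\sqrt s\,x,I)$, and let $\gamma_w^s=\int\gamma_y^s\,w(dy)$. We need estimates for the log score of a Gaussian mixture that hold at each true mean $x$. The derivative formula in the next proof is due to Verd\'u (2010). Related inequalities for compactly supported mixtures appear in Zimmermann (2013) and Jia, Polyanskiy and Wu (2023).

\begin{lemma}\label{lem:mix}
Let $x$ and the finite support of $w$ lie in the ball of radius $R$ about zero. For $s\in[1,2]$, put $\ell_s=\log(\gamma_x^s/\gamma_w^s)$ and $A(s)=E\ell_s$, with expectations under $\gamma_x^s$. There are constants $c_1\in(0,1]$ and $C_1\ge1$, depending only on $R$, such that:
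\begin{enumerate}
\item[(a)] $\log Ee^{\lambda\ell_s}\le(\lambda+C_1\lambda^2)A(s)$ for $|\lambda|\le1$;
\item[(b)] $A(1)\le(1-c_1\varepsilon)A(1+\varepsilon)$ for $0\le\varepsilon\le1$;
\item[(c)] $|x-\int y\,w(dy)|^2\le C_1A(s)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
Constants in this proof depend only on $R$. Write the observation as $\sqrt s\,x+\xi$. Then
\[
\ell_s=-\log\int\exp\Big(\sqrt s\,(y-x)^\top\xi-\frac s2|y-x|^2\Big)w(dy).
\]
Let $\bar y$ and $\Sigma$ be the posterior mean and covariance of $y$. The gradient of $\ell_s$ in $\xi$ is $-\sqrt s(\bar y-x)$. Hence $f=\ell_s-A(s)$ is Lipschitz with constant $L=3R$. By convexity of KL divergence, $0\le A(s)\le4R^2$.

Let $\sigma^2=Ef^2$. We claim that
\[
\Pr(|f|>1+Lr)\le4\sigma^2e^{-r^2/2}\qquad(r\ge0).
\]
If $\sigma^2\ge1/2$, this follows from concentration. Otherwise, Chebyshev's inequality gives $\Pr(|f|>1)=1-\Phi(z)\le\sigma^2$ for some $z\in(0,\infty]$. Isoperimetry then bounds the probability by $1-\Phi(z+r)\le e^{-r^2/2}(1-\Phi(z))$, which proves the claim. The event $|f|\le1$ contributes at most $e\sigma^2$ to $E[f^2e^{|f|}]$, and integrating the tail bound over the rest gives
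\begin{equation}\label{eq:tail}
E[f^2e^{|f|}]\le C\sigma^2.
\end{equation}

Since $Ee^{-\ell_s}=1$, we have $e^{A(s)}-1=E[e^{-f}-1+f]$. This lies between $\frac12E[f^2e^{-|f|}]$ and $\frac12E[f^2e^{|f|}]$. By Cauchy--Schwarz, $\sigma^4\le E[f^2e^{-|f|}]\,E[f^2e^{|f|}]$. Together with \eqref{eq:tail} and the bound on $A(s)$, these facts give
\begin{equation}\label{eq:var}
c\sigma^2\le A(s)\le C\sigma^2.
\end{equation}
Part (a) follows, because $Ee^{\lambda f}\le1+\frac12\lambda^2E[f^2e^{|f|}]\le1+C\lambda^2A(s)$.

For (b), Gaussian integration by parts gives $E[(\bar y-x)^\top\xi]=\sqrt s\,E\operatorname{tr}\Sigma$. Therefore
\[
\frac{dA}{ds}=E\Big[-\frac{(\bar y-x)^\top\xi}{2\sqrt s}+\frac{\operatorname{tr}\Sigma+|\bar y-x|^2}2\Big]
=\frac12E|\bar y-x|^2=\frac{E|\nabla f|^2}{2s}.
\]
By the Poincar\'e inequality and \eqref{eq:var}, this is at least $cA(s)$. Thus $A(1)\le e^{-c\varepsilon}A(1+\varepsilon)$, which implies (b).

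For (c), let $y_0=\int y\,w(dy)$. By Hoeffding's lemma, the centered log moment generating function of $\gamma_w^s$ at $\theta$ is at most $(1+sR^2)|\theta|^2/2$. The variational formula for KL divergence gives
\[
A(s)\ge\sup_\theta\Big\{\sqrt s\,\theta^\top(x-y_0)-\frac{1+sR^2}2|\theta|^2\Big\}=\frac{s|x-y_0|^2}{2(1+sR^2)}.
\]
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:compare}(b):}

We construct a positive function $\varphi$ of the path and the record that has mean at most one under every rule in $\cE'$, but is large under one rule in $\cE$.

\medskip\noindent
\emph{Step 1: Gaussian coordinates.}
Let $j=\lfloor n/K\rfloor$, and let $\Psi$ be the block diagonal matrix with blocks $(jJ_k'/n)^{1/2}$. Its singular values lie between $c$ and $C$. For each forecast $g\in\R^{Kd}$ with $|g_k|\le M$, there are kernels with the following properties, for all $h_b$ with $|h_{b,k}|\le M$.
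\begin{enumerate}
\item[(K1)] A balanced batch from $\cE$ is converted into a vector whose law $\tilde\gamma$ satisfies
\[
1+\chi^2(\tilde\gamma\,\|\,\gamma^{1+\varepsilon}_{\Psi h_b})\le\exp(C|h_b-g|^2/n).
\]
\item[(K2)] A draw from $\gamma^1_{\Psi h_b}$ is converted into a synthetic batch whose law $\tilde P$ satisfies
\[
1+\chi^2(P'\,\|\,\tilde P)\le\exp(C|h_b-g|^2/n),
\]
where $P'$ is the law of a balanced batch from $\cE'$.
\end{enumerate}
To obtain these, apply Lemma \ref{lem:cell}(b), with information discrepancy zero, to each environment and its own limit bandit. Then use sufficiency of the Gaussian sample means and the fact that $1+\chi^2$ is multiplicative over arms. In (K1), we also add Gaussian noise to lower the information from $J_k$ to $(1+\varepsilon)J_k'$, and rescale. These operations cannot increase $\chi^2$.

\medskip\noindent
\emph{Step 2: Scores for a sequence of reports.}
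Let $\cV\subset H$ be a finite set, to be chosen in Step 6, and let the true path $V$ be uniform on $\cV$. Actions $S_b$ take values in $\R^{Kd}$. For any sequence $S=(S_1,\dots,S_B)$, define probabilities on $\cV$ by
\[
w_b(v)\propto\prod_{l<b}\gamma^{1+\varepsilon}_{\Psi v_l}(S_l),\qquad b=1,\dots,B+1.
\]
Let $\bar\gamma_b^s=\sum_vw_b(v)\gamma^s_{\Psi v_b}$, and put
\[
A_b=\KL(\gamma^1_{\Psi V_b}\|\bar\gamma_b^1),\qquad
A_b^+=\KL(\gamma^{1+\varepsilon}_{\Psi V_b}\|\bar\gamma_b^{1+\varepsilon}),\qquad
A^+=\sum_bA_b^+,
\]
\[
\iota=\log\big(|\cV|\,w_{B+1}(V)\big)=\sum_b\log\frac{\gamma^{1+\varepsilon}_{\Psi V_b}(S_b)}{\bar\gamma_b^{1+\varepsilon}(S_b)}.
\]
Here $A^+$ measures cumulative forecast error and $\iota$ measures the information acquired. Both are functions of $(V,S)$. The terms $A_b$ and $A_b^+$ depend only on $V$ and $S_1,\dots,S_{b-1}$.

Among the points $v_b$ with $v\in\cV$, let $g_b$ be one whose image under $\Psi$ is nearest to $y_b=\sum_vw_b(v)\Psi v_b$. Then $|\Psi(V_b-g_b)|\le2|\Psi V_b-y_b|$. By Lemma \ref{lem:mix}(c), $|V_b-g_b|^2\le CA_b^+$. With the constants of that lemma, set
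\[
\mu=\frac{c_1\varepsilon}{8C_1},\qquad\tau=C_1\mu^2 .
\]
Then $\mu\le1/8$, $\tau\le\mu/8$ and $c_1\varepsilon\mu=8\tau$. Since $\tau\asymp\varepsilon^2\ge t_0^2/n$, we can choose $t_0$ so that both bounds in Step 1, at $h_b=V_b$ and $g=g_b$, are at most $\exp(\tau A_b^+)$.

\medskip\noindent
\emph{Step 3: Four laws for $(V,S)$.}
Let $P$ be the law under the balanced rule in $\cE$ that reports the output of (K1) with forecast $g_b$. Let $P^\circ$ be the law under which, given $V$, the $S_b$ are independent with densities $\gamma^{1+\varepsilon}_{\Psi V_b}$.

Let $Q$ be the law under an arbitrary balanced rule in $\cE'$. Let $Q^\circ$ be the law when the same rule is run on synthetic batches. These are produced by (K2), with forecast $g_b$, from draws $Z_b\sim\gamma^1_{\Psi V_b}$ that are independent given $V$.

For every nonnegative function $\psi$ of $(V,S)$,
\begin{equation}\label{eq:transfer}
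(E_P\psi)^2\le E_{P^\circ}[\psi^2e^{\tau A^+}],\qquad
(E_Q\psi)^2\le E_{Q^\circ}[\psi^2e^{\tau A^+}].
\end{equation}
For the first inequality, let $L_b$ be the likelihood ratio of $(V,S_1,\dots,S_b)$ under $P$ relative to $P^\circ$. By Step 2, $L_b^2\exp(-\tau\sum_{l\le b}A_l^+)$ is a $P^\circ$-supermartingale that starts at one. Apply Cauchy--Schwarz to $E_{P^\circ}[L_B\psi]$. For the second inequality, repeat the argument with the likelihood ratio of $V$, the rule's randomization, and the batches supplied to the rule.

\medskip\noindent
\emph{Step 4: A constraint on every rule in $\cE'$.}
Under $Q^\circ$, let $\ell_b=\log(\gamma^1_{\Psi V_b}/\bar\gamma_b^1)(Z_b)$. Reweighting by $\exp(-\sum_b\ell_b)$ defines a probability measure under which $Z_b$ has conditional density $\bar\gamma_b^1$. This density is determined by the earlier reports. Neither the kernels nor the rule use $V$. Under the new measure, $V$ is therefore uniform and independent of $S$. Since $w_{B+1}$ sums to one,
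\begin{equation}\label{eq:identity}
E_{Q^\circ}\exp\Big(\iota-\sum_b\ell_b\Big)=1.
\end{equation}
Put $\nu=\mu/(1-\mu)$. Applying Lemma \ref{lem:mix}(a) conditionally, one batch at a time, gives
\begin{equation}\label{eq:mart}
E_{Q^\circ}\exp\Big(\nu\sum_b\ell_b-(\nu+C_1\nu^2)\sum_bA_b\Big)\le1.
\end{equation}
Combine \eqref{eq:identity} and \eqref{eq:mart} by H\"older's inequality, with weights $\mu$ and $1-\mu$. The terms $\ell_b$, which are not functions of the record, cancel. Since $(1-\mu)(\nu+C_1\nu^2)\le\mu+2\tau$, we obtain
\[
E_{Q^\circ}\exp\Big(\mu\iota-(\mu+2\tau)\sum_bA_b\Big)\le1.
\]
By Lemma \ref{lem:mix}(b),
\[
(\mu+2\tau)A_b\le(\mu-c_1\varepsilon\mu+2\tau)A_b^+=(\mu-6\tau)A_b^+.
\]
Define
\[
\varphi=\exp\Big(\tfrac12\big[\mu\iota-(\mu-5\tau)A^+\big]\Big).
\]
Then $E_{Q^\circ}[\varphi^2e^{\tau A^+}]\le1$, and \eqref{eq:transfer} gives
\begin{equation}\label{eq:weak}
E_Q\varphi\le1.
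\end{equation}
Set $\varphi=0$ on records with unbalanced allocations. Any rule in $\cE'$ agrees with some balanced rule up to its first unbalanced allocation. Hence \eqref{eq:weak} holds for all rules in $\cE'$.

\medskip\noindent
\emph{Step 5: The rule in $\cE$ violates the constraint.}
Apply Lemma \ref{lem:mix}(a) under $P^\circ$, with $\lambda=-2(\mu-\tau)$. Here $\lambda+C_1\lambda^2\le-2(\mu-3\tau)$. Since $A^+\ge0$, it follows that
\[
E_{P^\circ}\exp\big(-2(\mu-\tau)\iota+2(\mu-4\tau)A^+\big)\le1.
\]
By \eqref{eq:transfer}, Cauchy--Schwarz, and Jensen's inequality with $4\tau\le1$,
\begin{equation}\label{eq:strong}
E_P\varphi^{-1}\le\big(E_{P^\circ}e^{-\mu\iota+(\mu-4\tau)A^+}\big)^{1/2}
\le\big(E_{P^\circ}e^{-2\tau\iota}\big)^{1/4}
\le\big(E_{P^\circ}e^{-\iota/2}\big)^\tau.
\end{equation}

\medskip\noindent
\emph{Step 6: Choice of the prior.}
Write $\cC=\cC(H)$. We may assume $\cC>0$. We show that $\cV$ can be chosen so that
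\begin{equation}\label{eq:prior}
E_{P^\circ}e^{-\iota/2}\le e^{-c\,\cC}.
\end{equation}
Let $\Gamma_v=\bigotimes_b\gamma^{1+\varepsilon}_{\Psi v_b}$, and let $\bar\Gamma$ be the average of $\Gamma_v$ over $\cV$. The left side of \eqref{eq:prior} is the average of $\rho(\Gamma_v,\bar\Gamma)$.

Take $r^2=\cC/2$. The definition of $\cC$ gives $\log\cN(H,r)\ge\cC/2$. A maximal subset of $H$ with pairwise distances greater than $r$ is an $r$-cover, so it has at least $e^{\cC/2}>1$ points. Distinct points in it satisfy
\[
\rho(\Gamma_v,\Gamma_{v'})=\exp\Big(-\frac{1+\varepsilon}8\sum_b|\Psi(v_b-v_b')|^2\Big)\le e^{-c_2\cC}
\]
for a constant $c_2\in(0,1/2]$.

If $c_2\cC\ge5$, let $\cV$ consist of $\lfloor e^{c_2\cC}\rfloor$ of these points. Subadditivity of the square root gives
\[
\rho(\Gamma_v,\bar\Gamma)\le|\cV|^{-1/2}\sum_{v'\in\cV}\rho(\Gamma_v,\Gamma_{v'})\le2|\cV|^{-1/2}\le e^{-c_2\cC/4}.
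\]
If $c_2\cC<5$, let $\cV$ consist of two of the points. Since $\cC$ is then bounded,
\[
\TV(\Gamma_v,\bar\Gamma)=\tfrac12\TV(\Gamma_v,\Gamma_{v'})\ge c\min(1,r)\ge c\sqrt{\cC},
\]
and \eqref{eq:metrics} gives \eqref{eq:prior}.

\medskip\noindent
\emph{Step 7: Conclusion.}
By \eqref{eq:strong} and \eqref{eq:prior}, $E_P\varphi^{-1}\le e^{-\Delta}$ with $\Delta=c\,\varepsilon^2\cC(H)$. Regard $P$ and $Q$ as laws of the path and the full record, where $Q$ now comes from any rule in $\cE'$. Since $P$ is concentrated on balanced records, Cauchy--Schwarz and \eqref{eq:weak} give
\[
\rho(P,Q)^2\le E_Q\varphi\cdot E_P\varphi^{-1}\le e^{-\Delta}.
\]
The affinity $\rho(P,Q)$ is the average over $v\in\cV$ of the affinities given $V=v$. At some $v$, the divergence between the two laws of the record is therefore at least $\Delta$. The rule defining $P$ is balanced, so it has floor $m$. This proves the bound on $\delta_m$.

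Finally, take the loss $\mathbf 1\{\varphi<e^{\Delta/2}\}$. Markov's inequality gives $P(\varphi<e^{\Delta/2})\le e^{-\Delta/2}$ and $Q(\varphi\ge e^{\Delta/2})\le e^{-\Delta/2}$. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition \ref{prop:gauss}:}

Apply Theorem \ref{thm:compare} with $K=d=1$ and $m=n$ to the Gaussian environments with informations $1+\varepsilon$ and $1$. They satisfy Assumption \ref{asm:smooth} with an absolute constant. Choose $n\ge\max(n_0,\varepsilon^{-2},t_0^2\varepsilon^{-2})$.

By sufficiency within batches, balanced rules in these environments generate exactly the laws $\mathcal L_h(S)$ and $\mathcal L_h(T)$. The construction in part (a) takes balanced rules to balanced rules, and the rule constructed in part (b) is balanced. Both bounds follow. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:main}:}

For any fixed $t\in\R$, the class $H+te$ is bounded by $M+|t|\max_k|e_k|$ and has the same covering numbers as $H$. Theorem \ref{thm:compare}(a), with $\varepsilon=0$ and $n/m_n\le1/\kappa$, gives the upper bounds in (a) and sufficiency in (b).

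Let $\cE_t$ be the environment $\cE$ with centering values $\beta_k+te_k/\sqrt n$. For fixed $t$ and large $n$, it satisfies Assumption \ref{asm:smooth} with constant $a/2$. The environment $\cE$ on $H+te$ is the same as $\cE_t$ on $H$. The environment $\cG$ on $H+te$ is equivalent to $\cG$ on $H$, by subtracting $te_k/\sqrt n$ from each observation.

By Assumption \ref{asm:info}, there is $c_3>0$ such that, for each fixed $t>0$ and all large $n$,
\[
J_k(\beta_k+te_k/\sqrt n)\succeq(1+\varepsilon)J_k,\qquad
J_k\succeq(1+\varepsilon)J_k(\beta_k-te_k/\sqrt n),
\]
where $\varepsilon=c_3t/\sqrt n$. Apply Theorem \ref{thm:compare}(b) on the class $H$ to the pairs $(\cE_t,\cG)$ and $(\cG,\cE_{-t})$. The constant $t_0$ does not depend on $t$, so the theorem applies whenever $t\ge t_0/c_3$. This gives the lower bounds in (a), necessity in (b), and part (c). \hfill$\Box$

\section{Entropy Calculations}

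{\bf Proof of Proposition \ref{prop:classes}:}

Suppose that $H$ contains an isometric copy of the cube $[0,l]^R$, with $l\ge l_0>0$. A ball of radius $r$ in $\R^R$ has volume at most $(2\pi er^2/R)^{R/2}$. Putting $y=r^2/R$, we obtain
\begin{equation}\label{eq:cube}
\cC(H)\ge R\inf_{y>0}\Big\{y+\frac12\log_+\frac{l^2}{2\pi ey}\Big\}\ge cR\log(2+l),
\end{equation}
where $c$ depends only on $l_0$. For the last step, use the first term when $y\ge l^2/(2\pi e(2+l))$ and the second term otherwise. For upper bounds we may use centers outside $H$, at the cost of doubling the radius.

(a) Vary one coordinate over $[0,M]$, separately on each of $R$ blocks of length at least $\lfloor B/R\rfloor$. This gives a cube with $l=M\lfloor B/R\rfloor^{1/2}$, and \eqref{eq:cube} gives the lower bound.

There are at most $(eB/R)^R$ partitions of the batches into $R$ intervals. On an interval of length $B_i$, round the parameter to a grid of mesh $B_i^{-1/2}$. The squared covering radius is at most $CR$. The logarithm of the number of choices of grid points is at most $C\sum_i\log(eB_i)\le CR\log(eB/R)$.

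(b) Each coordinate is a difference of two monotone sequences bounded by $(M+1)L$. Monotone functions with values in $[0,1]$ have entropy at most $C/\eta$ at radius $\eta$, in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence $\log\cN(H,r)\le CL\sqrt B/r$. Taking $r^3=L\sqrt B$ gives the upper bound.

For the lower bound, use $R=\lfloor(BL^2)^{1/3}\rfloor$ blocks, with values in $[0,\min(M,1)L/(2R)]$. These paths belong to $H$ and contain a cube with $l^2\ge cBL^2/R^3\ge c$.

(c) Constants now depend also on $s$. The unit H\"older ball has entropy at most $C\eta^{-1/s}$ in the uniform norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus $\log\cN(H,r)\le C(\sqrt B/r)^{1/s}$, and $r^2=B^{1/(2s+1)}$ gives the upper bound.

For large $B$, take $R=\lfloor B^{1/(2s+1)}\rfloor$ disjoint smooth bumps of width $1/R$, with heights in $[0,cR^{-s}]$. Their sums belong to the class and contain a cube with $l^2\ge c(B/R)R^{-2s}\ge c$. For bounded $B$, the constant paths give the lower bound. \hfill$\Box$

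\section{The Unclipped Example}

{\bf Proof of Proposition \ref{prop:unclipped}:}

Let $B$ be the largest power of two not exceeding $n$. Let $u_1,\dots,u_B$ be the rows of a Hadamard matrix, scaled to be orthonormal, so that all entries are $\pm B^{-1/2}$. Put $u_0=0$ and
\[
H_n=\{\sqrt n\,u_j/2:\ j=0,\dots,B\}.
\]
This class is bounded by $1$. Letting $r\to0$ in Theorem \ref{thm:compare}(a) gives $\delta_m\le C\log(n+1)/m$, which proves (a).

Consider the rule that takes one observation per batch and reports it as a sign $X_b\in\{-1,1\}$. Let $P_j$ be the law of $X=(X_1,\dots,X_B)$ under path $j$, so that $E_jX=u_j$. For $j\ge1$, the central limit theorem shows that $u_j^\top X$ converges to $N(0,1)$ under $P_0$ and to $N(1,1)$ under $P_j$. Also, $\log(dP_j/dP_0)=u_j^\top X-1/2+o_{P_0}(1)$, so $\TV(P_j,P_0)\to2\Phi(1/2)-1$. Changing the signs of coordinates shows that these laws and distances do not depend on $j\ge1$.

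Suppose that (b) or (c) fails. Then, along a subsequence, there are vectors $\mu_0=0,\mu_1,\dots,\mu_B$ with
\[
\max_{j\ge1}\big||\mu_j|-1\big|\to0,
\]
and a kernel that takes $Z\sim N(\mu_j,I)$ to a vector $\tilde X\in\{-1,1\}^B$ whose law is within $o(1)$ of $P_j$ in total variation, uniformly in $j$.

Indeed, if (b) fails, take $\mu_j=u_j$. Modify the matching rule in $\cG$ from the first time it fails to take one observation or to report a sign, so that it always does both. This does not increase the total variation error, and the modified rule is the required kernel. If (c) fails, translate so that $\mu_0=0$. Simulation in both directions implies that $2\Phi(|\mu_j|/2)-1-\TV(P_j,P_0)\to0$ uniformly, which gives the condition on the norms.

Now let $Z\sim N(0,I)$, generate $\tilde X$ from it, and let $\mathsf j$ be independent and uniform on $\{1,\dots,B\}$. Set
\[
\xi=u_{\mathsf j}^\top\tilde X,\qquad G=\mu_{\mathsf j}^\top Z.
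\]
Along a further subsequence, $(\xi,G)$ converges in law to a pair $(\xi_\infty,G_\infty)$ with standard normal marginals. Reweighting by $\exp(G-|\mu_{\mathsf j}|^2/2)$ shifts the mean of $Z$ to $\mu_{\mathsf j}$, and so changes the limit law of $\xi$ to $N(1,1)$. These weights are bounded in $L^2$. For every bounded continuous $\psi$, it follows that
\[
E[\psi(\xi_\infty)e^{G_\infty-1/2}]=E[\psi(\xi_\infty)e^{\xi_\infty-1/2}].
\]
Thus $E[e^{G_\infty}\mid\xi_\infty]=e^{\xi_\infty}$. Since $e^{G_\infty}$ and $e^{\xi_\infty}$ have the same second moment, $G_\infty=\xi_\infty$ almost surely.

Orthonormality gives $E\xi^2=E|\tilde X|^2/B=1$, and $EG^2\to1$. The second moments converge to those of the limits, so $\xi^2$ and $G^2$ are uniformly integrable. Hence $E(\xi-G)^2\to0$.

On the other hand, let $W=\sum_{j=1}^B(\mu_j^\top Z)u_j$. Each coordinate $W_b$ is centered Gaussian, with some standard deviation $\sigma_b$. Since $|\tilde X_b|=1$,
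\[
E(\xi-G)^2=\frac1B\sum_bE(\tilde X_b-W_b)^2
\ge\frac1B\sum_b\Big(1+\sigma_b^2-2\sigma_b\sqrt{2/\pi}\Big)\ge1-\frac2\pi.
\]
This contradiction proves (b) and (c). \hfill$\Box$

\end{document}
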